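\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{defin}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nr}[2]{\|#1\|_{L^{#2}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Two Hadamard Masks Suffice for Exact Robust Phase Retrieval of Flat Signals in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust phase retrieval of a real signal of length $n$ from randomly masked Walsh--Hadamard transforms. The signal is fixed and flat, meaning that its largest entry is at most a constant times its root mean square. A small constant fraction of the measurements, at random positions, may take arbitrary values. We prove that two masks, that is, $2n$ measurements, suffice for exact recovery: with probability tending to one, our algorithm reaches every relative accuracy $\epsilon$ in $O(n\log^4 n\log(1/\epsilon))$ operations. One mask does not suffice for any method, even without outliers. We also prove that the $\ell_1$-loss is locally sharp in this model, and that the inexact proximal linear algorithm with a box constraint converges from a neighborhood whose radius does not depend on $n$.
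\end{abstract}

\section{Introduction}
In phase retrieval, one observes the squared magnitudes of linear measurements of a vector $x_\star\in\R^n$ and wants to find $x_\star$ up to sign. In robust phase retrieval (RPR), some of the observations are wrong:
\[
b_i=(a_i^\top x_\star)^2\ \text{ for } i\notin\mathbb{I}_2,\qquad b_i\text{ arbitrary for } i\in\mathbb{I}_2,
\]
where $\mathbb{I}_2\subseteq\{1,\dots,m\}$ is unknown. Duchi and Ruan \cite{DR} applied the proximal linear method to
\begin{equation}\label{obj}
\min_x\ F(x):=\frac1m\sum_{i=1}^m\left|(a_i^\top x)^2-b_i\right|.
\end{equation}
Zheng, Ma and Xue \cite{ZMX} made this method much faster with an inexact proximal linear (IPL) algorithm, which stops each subproblem by an adaptive test. Their recovery theorems assume that $F$ is sharp and that the initial point is close to $\pm x_\star$. Both properties are known when the $a_i$ are independent Gaussian vectors, $m/n$ is a large constant and the outlier fraction is small \cite{DR}.

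The large experiments in \cite{DR,ZMX} use different measurements. Let $n=2^r$, let $H\in\{\pm1\}^{n\times n}$ be the Walsh--Hadamard matrix, and let the masks $S_j$ be diagonal matrices of independent uniform signs. The sensing matrix stacks a few blocks $HS_j$, so it can be applied in time $O(n\log n)$. In \cite{ZMX} there are three or six masks, and $n$ is as large as $2^{22}$. The rows are strongly dependent, and the theory above does not apply. Even without outliers, the best published guarantee we know for efficient exact recovery from i.i.d.\ random masks uses order $\log n$ masks \cite{HL}.

This paper determines how many masks are needed for flat signals when the outlier fraction is small. The answer is two. Accordingly, unless stated otherwise,
\begin{equation}\label{design}
A=\begin{bmatrix}HS_1\\ HS_2\end{bmatrix},\qquad m=2n,\qquad A^\top A=mI,
\end{equation}
and $a_i^\top$ is the $i$-th row of $A$.

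{\bf Our Contributions.} We consider a fixed signal with $\|x_\star\|_\infty\le\mu\|x_\star\|_2/\sqrt n$. The outliers have random positions and arbitrary values, and their fraction is at most a positive constant depending only on $\mu$. This constant is small and we do not compute it. Statements (a)--(c) hold with probability tending to one.
\begin{itemize}
\item[(a)] From the two patterns \eqref{design} we recover $\pm x_\star$ to any relative accuracy $\epsilon$ in $O(n\log^4n\log(1/\epsilon))$ operations (Theorem \ref{thm:main}). No initial guess or fresh measurements are used.
\item[(b)] The loss $F$ is locally sharp, with a constant of order at least $\log^{-3/2}n$. On a box containing $x_\star$, IPL converges linearly or quadratically, according to the stopping test, from a neighborhood of constant radius (Theorem \ref{thm:local}).
\item[(c)] A spectral estimate followed by a constant number of message passing steps reaches that neighborhood (Theorem \ref{thm:init}). With only two masks we cannot make errors small by averaging over masks. The proof instead uses exact Gaussian limits for the iterates and a count of closed walks in $\mathbb{F}_2^r$.
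\item[(d)] One mask is not enough. With any fixed number of masks, exact recovery fails for worst-case outlier positions, and the sharpness constant tends to zero (Proposition \ref{prop}).
\end{itemize}

{\bf Organization.} Section \ref{sec:local} states the local results and discusses related work. Section \ref{sec:init} describes the initialization and gives the overall complexity. Section \ref{sec:lower} contains the lower bounds, Section \ref{sec:proofs} the proofs, and Section \ref{sec:conc} some open questions.

\section{IPL with Two Masks and Its Convergence Analysis}\label{sec:local}
Functions and products of vectors act entrywise. For a vector $v$ of any length, $\av v$ is the average of its entries, $\av{v,w}=\av{vw}$, and $\nr vq=\av{|v|^q}^{1/q}$. The Euclidean norm is $\|\cdot\|_2$, so $\nr{Ah}2=\|h\|_2$. We write
\[
g=Ax_\star,\qquad \Delta(x)=\min\{\|x-x_\star\|_2,\|x+x_\star\|_2\}.
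\]
Our algorithms are equivariant under scaling and do not use $\|x_\star\|_2$. We may therefore normalize it.

\begin{assumption}[Flat signal]\label{a1}
The signal is deterministic, $\|x_\star\|_2=1$, and $\|x_\star\|_\infty\le\mu/\sqrt n$ for a known constant $\mu\ge1$.
\end{assumption}

\begin{assumption}[Outliers]\label{a2}
We have $\mathbb{I}_2\subseteq O$, where $O$ contains each index independently with probability $p$ and is independent of the masks. The corrupted values may depend arbitrarily on $x_\star$, $A$ and $O$.
\end{assumption}

Assumption \ref{a1} covers all sign vectors and, after scaling, all images with pixels in $[0,1]$ and mean square at least $\mu^{-2}$. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$, for fixed $\mu$ and $p$ and any sequence of such signals. The letters $c,C$ denote positive absolute constants that may change from line to line.

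\subsection{Local Sharpness and Local Convergence}
For \eqref{design}, the step size of \cite{ZMX} is $t=1/2$, and the models of $F$ at $y$ are
\[
F(x;y)=\nr{(Ay)^2+2(Ay)\,A(x-y)-b}1,\qquad F_t(x;y)=F(x;y)+\|x-y\|_2^2 .
\]
Algorithm \ref{alg:local} is their IPL method restricted to a box. Its third option is the subgradient method of \cite{DDMP}, which we use for counting operations.

\begin{algorithm}[ht]
\caption{Local Refinement}\label{alg:local}
\begin{algorithmic}
\STATE {\bf Input:} A point $\hat x$ and an estimate $\varrho$ of $\|x_\star\|_2$.
\STATE Let $\X=\{x:\|x\|_\infty\le2\mu\varrho/\sqrt n\}$, and let $x^0$ be the projection of $\hat x$ onto $\X$.
\FOR{$k=0,1,\dots$}
\STATE Compute $x^{k+1}\in\X$ by one of these rules, where $\varepsilon_k=F_t(x^{k+1};x^k)-\min_{\X}F_t(\cdot;x^k)$.
\STATE \quad{\bf Option 1 (LACC):} $\varepsilon_k\le\rho_l\,(F(x^k)-F_t(x^{k+1};x^k))$, with $\rho_l>0$.
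\STATE \quad{\bf Option 2 (HACC):} $\varepsilon_k\le\rho_h\|x^{k+1}-x^k\|_2^2$, with $0<\rho_h<1/4$.
\STATE \quad{\bf Option 3:} Project $x^k-t_kv^k$ onto $\X$, where $v^k=\frac2mA^\top\big(\sign((Ax^k)^2-b)\,Ax^k\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:local}
There are $p_1,\delta_1,c_1\in(0,1)$, depending only on $\mu$, with the following property. Let Assumptions \ref{a1} and \ref{a2} hold with $p\le p_1$, and put $\lambda_s=c_1\log^{-3/2}n$. Then w.h.p.\ the following statements hold for all $\varrho\in[1/2,2]$ and all $\hat x$ with $\Delta(\hat x)\le\delta_1^2$.
\begin{itemize}
\item[(a)] (Sharpness) If $x\in\X$ and $\Delta(x)\le\delta_1$, then
\[
F(x)-F(x_\star)\ge\max\{\lambda_s\Delta(x),\,8\Delta(x)^2\}.
\]
The bound $F(x)-F(x_\star)\ge\lambda_s\Delta(x)$ also holds for all $x\in\R^n$ with $\Delta(x)\le\lambda_s$.
\item[(b)] (Low Accuracy) With Option 1, $\Delta(x^k)\le\frac3{\lambda_s}\left(\frac{1+4\rho_l}{4+4\rho_l}\right)^k$.
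\item[(c)] (High Accuracy) With Option 2, the bound in (b) holds for $\rho_l=\rho_h/(1-2\sqrt{\rho_h})$, and $\Delta(x^{k+1})\le(2+\rho_l)\Delta(x^k)^2/\lambda_s$.
\item[(d)] (Subgradient) Let $r_k=\delta_1(1-\lambda_s^2/64)^{k/2}$. With Option 3 and $t_k=\lambda_sr_k/32$, we have $\Delta(x^k)\le r_k$.
\end{itemize}
\end{theorem}

Sharpness alone would give a basin of radius about $\lambda_s$, which shrinks with $n$. The term $8\Delta(x)^2$ dominates the model error on a neighborhood of constant radius. This is the purpose of the box.

\subsection{Related Work}
The papers \cite{DR,ZMX,ZAMX} analyze algorithms for \eqref{obj} under sharpness, which has been verified there for independent rows. For random masks and no outliers, PhaseLift recovers a fixed signal from $O(\log^4n)$ Fourier patterns \cite{CLS}. This was improved to $O(\log^2n)$ \cite{GKK} and then to $O(\log n)$ \cite{HL}; see \cite{HW} for the Gauss--Newton method. Those PhaseLift results do not require flatness. The $\Omega(\log n)$ lower bounds in \cite{GKK,HL} concern masks with zero entries, so they do not conflict with our theorem. A few specially designed masks suffice for noiseless Fourier data \cite{JEH}, but that guarantee does not cover a constant fraction of outliers.

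Our initialization follows the theory for Haar distributed matrices. Its iteration is a form of orthogonal or vector approximate message passing \cite{MP,RSF}. For real Haar matrices without noise, Maillard et al.\ \cite{MLKZ} place its threshold near $m=1.58n$, which suggests that two masks could be enough. Rational spectral weights appear in \cite{MM}, and spectral methods for Haar matrices are analyzed in \cite{MDXMW,DBMM}. Universality theorems for structured matrices \cite{DB,DLS} cover a bounded number of iterations, so they do not by themselves give a starting point or exact recovery.

We also borrow several proof ideas. Describing an eigenvector by an auxiliary iteration that starts correlated with the signal comes from \cite{MV}. Expansions in asymptotically Gaussian trees are developed for Wigner matrices in \cite{JP}. Deducing a bound on a symmetric matrix from a second moment of non-backtracking powers follows \cite{BBK}. Lemma \ref{lem:weak} uses Maurey's sampling method as in \cite{RV}; related embeddings are studied in \cite{GMPT,CN}.

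\section{Initialization and Overall Complexity}\label{sec:init}
Let $G,G'$ be independent standard normal variables. Put
\[
u(b)=\frac5{2+3b},\qquad \kappa_j(\omega)=\E\big(u(G^2)+\omega\big)^{-j}.
\]
Lemma \ref{lem:scalar} provides an absolute constant $\omega>0$ such that the bounded function
\begin{equation}\label{tau}
\tau(s)=\frac1{\kappa_1(\omega)\,(u(s^2)+\omega)}-1
\end{equation}
satisfies $\E\tau(G)=0$, $\E[G^2\tau(G)]=1$ and $\E\tau(G)^2<1$. For $\gamma>0$, let $e(\gamma)$ be the minimum mean squared error of estimating $G$ from $|G|$ and $G+G'/\sqrt\gamma$. Define
\begin{equation}\label{se}
\gamma_0=\frac{1-\E\tau(G)^2}{\E[(\tau(G)-1)^2G^2]},\qquad \gamma_{l+1}=\frac1{e(\gamma_l)}-1-\gamma_l,\qquad
f_\gamma(\beta,z)=\frac{\beta\tanh(\gamma\beta z)-\gamma e(\gamma)z}{1-(1+\gamma)e(\gamma)}.
\end{equation}
Finally, let $\Pi=AA^\top/m$ be the projection onto the range of $A$, and let
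\[
J=2\Pi-I=\begin{bmatrix}0&W\\W&0\end{bmatrix},\qquad W=\frac1nHDH,\qquad D=S_1S_2 .
\]
The matrices $J$ and $W$ are orthogonal, and $Jg=g$.

\begin{algorithm}[ht]
\caption{Initialization}\label{alg:init}
\begin{algorithmic}
\STATE {\bf Input:} A clipping level $R$ and a number of steps $T$.
\STATE Set $\varrho^2=\operatorname{median}(b)/\operatorname{median}(G^2)$, $\bar b=\max\{b,0\}/\varrho^2$, $\tilde u=u(\bar b)$ and $\beta=\min\{\bar b^{1/2},R\}$.
\STATE Approximate a unit bottom eigenvector $v$ of $M=\frac1nA^\top\diag(\tilde u)A$ by $C\log n$ power iterations on $5I-M$ from an independent Gaussian vector.
\STATE Let $z^0$ be $(\tilde u+\omega)Av$, rescaled so that $\nr{z^0}2^2=1+1/\gamma_0$.
\FOR{$l=0,\dots,T-1$}
\STATE $z^{l+1}=Jf_{\gamma_l}(\beta,z^l)$.
\ENDFOR
\STATE {\bf Output:} $\varrho$ and $\hat x=\varrho A^\top z^T/m$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:init}
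For every $\delta>0$ there are $p_2>0$, $R$ and $T$, depending only on $\delta$, such that under Assumptions \ref{a1} and \ref{a2} with $p\le p_2$, Algorithm \ref{alg:init} satisfies $|\varrho-1|\le\delta$ and $\Delta(\hat x)\le\delta$ w.h.p.
\end{theorem}

We can now state the main result. We count arithmetic operations and evaluations of elementary functions.

\begin{theorem}\label{thm:main}
For every $\mu\ge1$ there are $p_\mu>0$, $C_\mu$, $R$ and $T$ with the following property. Let Assumptions \ref{a1} and \ref{a2} hold with $p\le p_\mu$. Run Algorithm \ref{alg:init}, and then Algorithm \ref{alg:local} as in Theorem \ref{thm:local}. Then w.h.p.\ the iterates converge to $x_\star$ or $-x_\star$ under each of the three options. With Option 3, for every $\epsilon\in(0,1/2)$, they reach $\Delta(x^k)\le\epsilon$ within
\[
C_\mu\,n\log^4n\,\log(1/\epsilon)
\]
operations in total.
\end{theorem}

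\begin{remark}
The results extend to any fixed number of masks greater than two. Run Algorithm \ref{alg:init} on the first two patterns. The full loss is the average of the losses of all pairs of masks, so it satisfies Theorem \ref{thm:local}(a). The proofs of (b)--(d) use only (a) and $A^\top A=mI$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
\begin{proposition}\label{prop}
Suppose that $A$ consists of a fixed number $\ell$ of blocks $HS_j$.
\begin{itemize}
\item[(a)] If $\ell=1$ and there are no outliers, then for every estimator there is a signal with $\mu=1$ that it recovers up to sign with probability at most $1/2+o(1)$.
\item[(b)] For every $p>0$ there is a deterministic set of at most $pm$ positions such that, if these measurements are set to zero, then for every estimator there is a signal with $\mu=2$ (and unknown norm) that it recovers exactly with probability $o(1)$.
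\item[(c)] For every fixed unit signal and any outliers, $\liminf_{x\to x_\star}(F(x)-F(x_\star))/\Delta(x)$ is bounded above by a quantity that is $O(\log^{-1/2}n)$ in probability.
\end{itemize}
\end{proposition}

\section{Proofs}\label{sec:proofs}
We index the rows and columns of $H$ by $\mathbb{F}_2^r$, so that $H_{i\alpha}=\chi_i(\alpha)=(-1)^{i\cdot\alpha}$. The diagonal entries of $S_j$ and $D$ are $s^j_\alpha$ and $D_\alpha$, and the entries of $x_\star$ are $x_\alpha$. Note that $S_1$ and $D$ are independent. A vector $v\in\R^m$ has blocks $v_1,v_2$, and $\one_j$ is the indicator of block $j$.

We use symmetrization, the contraction principle and the Sudakov--Fernique inequality \cite{LT}, together with two results of Talagrand (see \cite[Sections 5.2 and 8.6]{V}).
\begin{itemize}
\item[(T1)] If $f$ is convex and $K$-Lipschitz, and $\xi$ has independent coordinates in $[-1,1]$, then $f(\xi)-\E f(\xi)$ has subgaussian norm at most $CK$.
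\item[(T2)] If $v^\top\xi$ has subgaussian norm at most $K\|v\|_2$ for every $v$, and $0\in\mathcal V$, then with probability at least $1-2e^{-s^2}$,
\[
\sup_{v\in\mathcal V}v^\top\xi\le CK\Big(\E\sup_{v\in\mathcal V}v^\top\nu+s\sup_{v\in\mathcal V}\|v\|_2\Big),\qquad\nu\sim N(0,I).
\]
\end{itemize}

\subsection{Proof of Theorem \ref{thm:local}}
We first show that $\nr{Ah}1$ controls the distribution of the entries of $h$.

\begin{lemma}\label{lem:weak}
W.h.p., for all $h$ with $\nr{Ah}1\le1$ and all $\lambda\ge2$,
\begin{equation}\label{weak}
\#\{\alpha:\sqrt n|h_\alpha|\ge\lambda\}\le Cn\lambda^{-2}\log^2\lambda .
\end{equation}
Consequently, for all $h$,
\begin{equation}\label{norms}
\nr{\sqrt nh}{3/2}\le C\nr{Ah}1,\qquad\|h\|_2\le C\log^{3/2}n\,\nr{Ah}1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $y_j=S_jh$. Then $\nr{Hy_j}1\le2$ and $y_j=H(Hy_j)/n$. So $y_j$ is a convex combination of the $2n$ vectors $\pm2\chi_i$. In particular $\|h\|_\infty\le2$, and it suffices to treat dyadic $\lambda\in[2,2\sqrt n]$. Write $\sigma=n\lambda^{-2}\log^2\lambda$, which is at least $c\log^2n$.

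Average $Q=\lceil512\,n\lambda^{-2}\log\lambda\rceil$ independent samples from this convex combination. By Hoeffding's inequality, a given coordinate has error at least $\lambda/(4\sqrt n)$ with probability at most $2\lambda^{-4}$. Hence some such average $\hat y_j$ has at most $n/\lambda^2$ of these bad coordinates. The possible averages form a deterministic set of size at most $\binom{2n+Q}{Q}\le e^{C_1\sigma}$.

Let $U=\{\alpha:\sqrt n|\hat y_{1,\alpha}|\ge3\lambda/4\}$. If $\alpha\in U$ is bad for neither vector, then $\sign(\hat y_{1,\alpha}\hat y_{2,\alpha})=D_\alpha$. Suppose that the left side of \eqref{weak} exceeds $C_2\sigma$, with $C_2$ large. Then $|U|\ge C_2\sigma/2$, and the signs agree on at least three quarters of $U$. For a fixed pair $(\hat y_1,\hat y_2)$ this has probability at most $e^{-|U|/8}$. A union bound over the pairs gives $e^{(2C_1-C_2/16)\sigma}\le e^{-\sigma}$, and a union bound over $\lambda$ proves \eqref{weak}. Integrating \eqref{weak} up to $2\sqrt n$ gives \eqref{norms}.
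\end{proof}

\begin{lemma}\label{lem:lin}
There are $c_0,p_1>0$, depending only on $\mu$, such that for $p\le p_1$, w.h.p.
\[
\av{(1-2\cdot\one_O)\,|g|\,|Ah|}\ge c_0\nr{Ah}1\qquad\text{for all }h .
\]
\end{lemma}

\begin{proof}
Work on the event of Lemma \ref{lem:weak}, and let $\nr{Ah}1=1$.

\emph{Small entries of $g$.} For a small $\eta>0$, let $\psi(s)=(2-|s|/\eta)_+$. The mean $\bar\psi=\E\psi(g_i)$ does not depend on $i$. By the central limit theorem, $\bar\psi\le C\eta$ for large $n$. The function $\psi$ is a difference of two convex $\eta^{-1}$-Lipschitz functions, and the linear map $s^j\mapsto g_j$ has norm at most $\mu$. Splitting $v$ into positive and negative parts and applying (T1), we see that $v^\top(\psi(g_j)-\bar\psi)$ has subgaussian norm at most $C\mu\|v\|_2/\eta$. In particular, $\nr{\psi(g)}2^2\le2\av{\psi(g)}\le C\eta$ w.h.p.

Write $h=h'+h''$, where $h'$ keeps the entries with $\sqrt n|h_\alpha|\le\eta^{-16}$. Lemma \ref{lem:weak} gives
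\[
\|h'\|_2\le C\log^{3/2}(1/\eta),\qquad \nr{\sqrt nh''}{4/3}^{4/3}\le\eta^{8/3}\nr{\sqrt nh}{3/2}^{3/2}\le C\eta^{8/3}.
\]
Thus $S_jh''$ lies in the deterministic set
\[
\mathcal K=\{y:\nr{\sqrt ny}{4/3}\le C\eta^2,\ \|y\|_2\le C\log^{3/2}n\}.
\]
The Sudakov--Fernique and H\"older inequalities give
\[
\E\sup_{y\in\mathcal K}\av{\nu,|Hy|}\le\E\sup_{y\in\mathcal K}\av{H\nu/\sqrt n,\sqrt ny}\le C\eta^2 .
\]
By (T2) with $s=\log n$, w.h.p.\ $\av{\psi(g_j)-\bar\psi,|Hy|}\le C\mu\eta$ for all $y\in\mathcal K$ and $j=1,2$. Since $\nr{Ah''}1\le1+\|h'\|_2$,
\[
\av{\psi(g),|Ah|}\le\nr{\psi(g)}2\|h'\|_2+\bar\psi\,(1+\|h'\|_2)+C\mu\eta\le\tfrac12
\]
for $\eta=c/\mu$. As $|s|\ge\eta(1-\psi(s))$, we obtain $\av{|g|,|Ah|}\ge\eta/2$.

\emph{Outliers.} Condition on the masks, and let
\[
Z=\sup_{\nr{Ah}1\le1}\av{(\one_O-p)|g|,|Ah|}.
\]
Let $\xi$ be a vector of independent signs. Symmetrization, contraction and \eqref{norms} give
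\[
\E Z\le2\,\E\sup_{\nr{Ah}1\le1}\av{\xi\one_O|g|,Ah}\le C\,\E\nr{\sqrt nA^\top(\xi\one_O|g|)/m}4\le C\sqrt p .
\]
For the last step, note that given $O$, each coordinate is a Rademacher sum of variance $\av{\one_Og^2}/2$. W.h.p.\ $\|g\|_\infty\le C\sqrt{\log n}$. Then $Z$ is a convex function of $\one_O$ with Lipschitz constant $O(n^{-1/2}\log^2n)$, so $Z\le C\sqrt p+o(1)$ w.h.p.\ by (T1). The left side in the lemma is at least $(1-2p)\eta/2-2Z$. This is at least $c_0:=\eta/4$ for small $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Write $\Phi=F-F(x_\star)$ and $h=x-x_\star$. By symmetry it suffices to work near $x_\star$.

(a). Apply the triangle inequality on $O$, and then Lemma \ref{lem:lin}:
\begin{equation}\label{growth}
\Phi(x)\ge\av{(1-2\cdot\one_O)\,|2g\,Ah+(Ah)^2|}\ge2c_0\nr{Ah}1-\|h\|_2^2 .
\end{equation}
By \eqref{norms}, we can choose $c_1$ so that $c_0\nr{Ah}1\ge\lambda_s\|h\|_2$. This proves the claim for $\|h\|_2\le\lambda_s$. If $x\in\X$, then $\sqrt n\|h\|_\infty\le5\mu$, and
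\[
\|h\|_2^2\le\sqrt{5\mu}\,\nr{\sqrt nh}{3/2}^{3/2}\le C\sqrt\mu\,\|h\|_2^{1/2}\nr{Ah}1\le\tfrac18c_0\nr{Ah}1
\]
for $\|h\|_2\le\delta_1$ and $\delta_1$ small. Now \eqref{growth} gives $\Phi(x)\ge c_0\nr{Ah}1$, and both bounds follow.

(b). Since $x_\star\in\X$, we may assume $\|x^0-x_\star\|_2\le\delta_1^2$. Then $\Phi(x^0)\le\|x^0-x_\star\|_2\|x^0+x_\star\|_2\le3\delta_1^2$. We also have $|F(x)-F(x;y)|\le\|x-y\|_2^2$, so
\begin{equation}\label{model}
F(x)\le F_t(x;y)\le F(x)+2\|x-y\|_2^2 .
\end{equation}
Suppose that $h^k=x^k-x_\star$ satisfies $\|h^k\|_2<\delta_1$ and that $\Phi(x^k)\le3\delta_1^2$. Option 1 implies $F_t(x^{k+1};x^k)\le F(x^k)$. By convexity of $F_t(\cdot;x^k)$ and \eqref{model}, $\Phi\le3\delta_1^2$ on the segment from $x^k$ to $x^{k+1}$. By (a), this segment cannot reach distance $\delta_1$ from $x_\star$. So both properties pass to $x^{k+1}$. Moreover,
\[
(1+\rho_l)\Phi(x^{k+1})\le\rho_l\Phi(x^k)+F_t(x_\star;x^k)-F(x_\star)\le\rho_l\Phi(x^k)+2\|h^k\|_2^2\le(\rho_l+\tfrac14)\Phi(x^k).
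\]
Together with (a), this proves (b).

(c). Let $\bar x$ minimize $F_t(\cdot;x^k)$ on $\X$. Strong convexity gives $F_t(x;x^k)\ge F_t(\bar x;x^k)+\|x-\bar x\|_2^2$ on $\X$. Hence $\|x^{k+1}-\bar x\|_2\le\sqrt{\varepsilon_k}$, and
\[
F(x^k)-F_t(x^{k+1};x^k)\ge\|x^k-\bar x\|_2^2-\varepsilon_k\ge(1-2\sqrt{\rho_h})\|x^{k+1}-x^k\|_2^2 .
\]
So Option 1 holds with the stated $\rho_l$. Put $d=\|\bar x-x_\star\|_2$ and $q=\sqrt{\rho_h}/(1-\sqrt{\rho_h})<1$. The triangle inequality gives $\sqrt{\varepsilon_k}\le q(d+\|h^k\|_2)$. Therefore
\[
\Phi(x^{k+1})\le2\|h^k\|_2^2-d^2+\varepsilon_k\le\Big(2+\frac{q^2}{1-q^2}\Big)\|h^k\|_2^2=(2+\rho_l)\|h^k\|_2^2 ,
\]
and (a) finishes the proof.

(d). Suppose that $\|h^k\|_2\le r_k$. The vector $v^k$ is a subgradient of $F(\cdot;x^k)$ at $x^k$, and $\|v^k\|_2\le2\|x^k\|_2\le4$. By (a),
\[
(v^k)^\top h^k\ge\Phi(x^k)-\|h^k\|_2^2\ge\lambda_s\|h^k\|_2/2.
\]
Thus $\|h^{k+1}\|_2^2\le\|h^k\|_2^2-t_k\lambda_s\|h^k\|_2+16t_k^2$. The right side is convex in $\|h^k\|_2\in[0,r_k]$ and is at most $r_{k+1}^2$ at both endpoints.
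\end{proof}

\subsection{Proof of Theorem \ref{thm:init}}
We begin with the scalar recursion. We then prove Gaussian limits for a bounded number of iterations, and finally analyze the spectral step.

\begin{lemma}\label{lem:scalar}
(a) There is $\omega>0$ such that the function \eqref{tau} satisfies $\E\tau(G)=0$, $\E[G^2\tau(G)]=1$ and $\E\tau(G)^2\le18/25$, and such that $\lambda_\star:=1/\kappa_1(\omega)-2\omega<1$.

(b) We have $e(\gamma)<1/(1+2\gamma)$ for all $\gamma>0$. Hence \eqref{se} is well defined and $\gamma_l\to\infty$.

(c) Let $\Xi=G'/\sqrt{\gamma_l}$ and $\varphi=f_{\gamma_l}(|G|,G+\Xi)-G$. Then $\E\varphi=\E\varphi G=\E\varphi\,\Xi=0$ and $\E\varphi^2=1/\gamma_{l+1}$.
\end{lemma}

\begin{proof}
(a). The identity $\E\tau(G)=0$ holds for every $\omega$. The quantity $\E[G^2\tau(G)]$ is continuous in $\omega$, equals $6/5$ at $0$, and tends to $0$ at infinity. So it equals $1$ at some $\omega>0$. We have $\kappa_j'=-j\kappa_{j+1}$ and $\kappa_2^2\le\kappa_1\kappa_3$. Hence $\kappa_2/\kappa_1^2=1+\E\tau(G)^2$ is nonincreasing, and it equals $43/25$ at $0$. The function $1/\kappa_1-2\omega$ equals $1$ at $0$ and has derivative $\kappa_2/\kappa_1^2-2<0$.

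(b). A uniform sign observed in Gaussian noise at signal-to-noise ratio $s$ has minimum mean squared error $\exp(-s/2)\,\E\sech(\sqrt sG')$. With $\vartheta=\gamma/(1+\gamma)$, a change of variables gives
\[
e(\gamma)=(1+\gamma)^{-3/2}\,\E[G^2\sech(\sqrt\vartheta GG')].
\]
Put $X=\vartheta G^2G'^2$. Since $1-\sech\sqrt X\ge X/(2+X)$, the Cauchy--Schwarz inequality gives
\[
\E[G^2\sech\sqrt X]\le1-\frac{(\E G^2X)^2}{\E[G^2X(2+X)]}=\frac{2+12\vartheta}{2+15\vartheta}.
\]
Also, because $(1-\vartheta)(1+6\vartheta)\le49/24<3$,
\[
\frac{1+2\gamma}{(1+\gamma)^{3/2}}=(1+\vartheta)\sqrt{1-\vartheta}\le1+\frac{\vartheta(1-\vartheta)}2<\frac{2+15\vartheta}{2+12\vartheta}.
\]
This proves the inequality. The continuous map $\gamma\mapsto1/e(\gamma)-1-\gamma$ therefore strictly exceeds $\gamma$ on $(0,\infty)$, so $\gamma_l\to\infty$.

(c). Write $\gamma=\gamma_l$, $e=e(\gamma)$ and $Z=G+\Xi$. The conditional mean of $G$ given $(|G|,Z)$ is $\hat G=|G|\tanh(\gamma|G|Z)$. Hence $\E\hat GG=\E\hat G^2=1-e$, $\E\hat GZ=1$ and $\E\hat G\,\Xi=e$. The variable $\hat G-\gamma eZ$ is therefore centered and orthogonal to $\Xi$. Its inner product with $G$ is $1-(1+\gamma)e$, and its second moment is $(1-(1+\gamma)e)(1-\gamma e)$. The claims follow.
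\end{proof}

\subsubsection*{Gaussian limits}
A \emph{pattern} $P$ consists of a nonempty finite set $L$ of leaves and a family $\mathcal B$ of nonempty subsets of $L$. It defines the vector
\[
Z_P(i)=\sum_{\substack{c:L\to\mathbb{F}_2^r\\ \text{injective}}}\chi_i(c_L)\prod_{l\in L}s^1_{c_l}x_{c_l}\prod_{B\in\mathcal B}D_{c_B},\qquad c_B=\sum_{l\in B}c_l .
\]
A \emph{tree} is a pattern with $|L|=1$ or $L\in\mathcal B$. A \emph{forest} is a disjoint union of trees. The two trees with one leaf give $g_1$ and $g_2$. The matrix $W$ multiplies the vector $(\chi_i(\alpha))_i$ by $D_\alpha$. So if $P$ is a forest of at least two trees, then
\begin{equation}\label{graft}
WZ_P=Z_{P'},
\end{equation}
where $P'$ is the tree obtained by adding $L$ to $\mathcal B$.

\begin{lemma}\label{lem:trees}
There is a centered Gaussian family $(\xi_{\mathcal T})$ indexed by trees, in which trees with different numbers of leaves are uncorrelated, with the following property. For a forest $P$, let $\xi_P$ be the Wick product of the variables of its trees. Then for all fixed forests $P_1,\dots,P_d$,
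\[
\av{Z_{P_1}\cdots Z_{P_d}}\to\E[\xi_{P_1}\cdots\xi_{P_d}]\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Expand the product and average over $S_1$. Only terms in which every label occurs an even number of times survive. Terms in which a label occurs at least four times contribute $O(\mu^2/n)$. The others correspond to perfect matchings of the leaves with no pair inside one forest, and each pair carries a label $\alpha$ with weight $x_\alpha^2$. The characters cancel.

Independent labels with law $(x_\alpha^2)$ are linearly independent over $\mathbb{F}_2$ with probability $1-O(\mu^2/n)$, so we restrict to such labels. Each set $B$ determines a set of $|B|$ pairs, and different sets of pairs have different sums. The average over $D$ is therefore $1$ if every set of pairs occurs an even number of times, and $0$ otherwise. Call the matching \emph{admissible} in the first case.

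Take an admissible matching and a tree with the largest number of leaves. If this number is at least two, the set of pairs given by its full leaf set must also arise from another tree. By maximality it is the full leaf set of that tree. So the two trees are matched entirely with each other. The same is trivially true if all trees have one leaf. Remove the two trees and repeat. An admissible matching is thus exactly a pairing of the trees, with no pair inside one forest, together with an admissible matching for each pair.

Let the covariance of $\xi_{\mathcal T}$ and $\xi_{\mathcal T'}$ be the number of admissible matchings between $\mathcal T$ and $\mathcal T'$. This kernel is positive semidefinite, being the limit of $\E\av{Z_{\mathcal T}Z_{\mathcal T'}}$. The count above is then Wick's formula for $\E[\xi_{P_1}\cdots\xi_{P_d}]$ \cite[Chapter 3]{J}. This proves convergence of the mean.

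For the second moment, use two copies of the forests, at indices $i$ and $i'$. A matching with a pair joining the copies has a factor $\chi_i(\alpha)\chi_{i'}(\alpha)$ with $\alpha\ne0$, and this averages to zero. The remaining matchings factor. So the variance tends to zero.
\end{proof}

\begin{defin}
A random vector $w\in\R^m$ is \emph{regular with variance $\sigma^2$} if the following holds for every $\delta>0$ and $j=1,2$. There is a linear combination $\tilde w_j=\sum c_{\mathcal T}Z_{\mathcal T}$ over finitely many trees with at least two leaves, with coefficients independent of $n$, such that $\E(\sum c_{\mathcal T}\xi_{\mathcal T})^2=\sigma^2$ and $\nr{w_j-\tilde w_j}2\le\delta$ w.h.p.
\end{defin}

By Lemma \ref{lem:trees}, the empirical law of $(g_j,w_j)$ then converges in probability to the law of $(G,\sigma G')$ in the quadratic Wasserstein distance. The zero vector is regular with variance $0$.

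\begin{lemma}\label{lem:step}
Let $w$ be regular with variance $\sigma^2$, and let $\varphi:\R^2\to\R$ be continuous with at most linear growth.
\begin{itemize}
\item[(a)] For every $\delta>0$ there is $\delta'>0$, depending only on $\varphi,\sigma,\delta$, such that w.h.p.\ we have $\nr{\varphi(g',w')-\varphi(g,w)}2\le\delta$ for all $g',w'$ within $L^2$ distance $\delta'$ of $g,w$.
\item[(b)] If $\varphi(G,\sigma G')$ is orthogonal to $1$, $G$ and $\sigma G'$, then $J\varphi(g,w)$ is regular with variance $\E\varphi(G,\sigma G')^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a). Consider the indices where $|g_i|,|w_i|\le K$ and both perturbations are at most $\sqrt{\delta'}$. There we use uniform continuity on a compact set. The other indices have density at most $2\delta'+C(1+\sigma^2)/K^2$. Their contribution is small by linear growth and the uniform integrability of $g^2+w^2$. Take $K$ large and then $\delta'$ small.

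(b). Truncate and rescale the Hermite expansion of $\varphi$. This gives a polynomial $q$ with the same orthogonality relations and second moment, which is within $\delta$ of $\varphi$ in $L^2$ of the law of $(G,\sigma G')$. Choose $\tilde w$ close to $w$. By (a) and Lemma \ref{lem:trees}, w.h.p.\ $\nr{\varphi(g,w)-q(g,\tilde w)}2\le3\delta$.

Evaluated at the Gaussian counterparts of $g_j$ and $\tilde w_j$, the polynomial $q$ is a combination $\sum c_P\xi_P$ of Wick products with at least two factors each. Lemma \ref{lem:trees}, applied to the squared difference, shows that $\nr{q(g_j,\tilde w_j)-\sum c_PZ_P}2\to0$ in probability. Now apply the orthogonal matrix $W$ and use \eqref{graft}.
\end{proof}

\subsubsection*{The bulk of the spectrum}
To control the outliers we introduce an auxiliary Gaussian term. Let $0<\theta\le1/2$, and let $\nu\sim N(0,I_m)$ be independent of the masks. The vectors $\hat\nu^j=H\nu_j/\sqrt n$ are again standard normal. Put
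\[
\phi_j=g_j^2-1+\theta(\nu_j^2-\av{\nu_j^2}),\qquad Y_j=\tfrac1nS_jH\diag(\phi_j)HS_j .
\]
Expanding the squares gives
\begin{equation}\label{spike}
Y_j=2x_\star x_\star^\top-2\diag(x_\star^2)+N_j .
\end{equation}
Here $N_j$ is symmetric with zero diagonal, and for $\alpha\ne\alpha'$,
\begin{equation}\label{N}
N_j(\alpha,\alpha')=s^j_\alpha s^j_{\alpha'}\Bigg(\sum_{\substack{c+d=\alpha+\alpha'\\ \{c,d\}\ne\{\alpha,\alpha'\}}}x_cx_d\,s^j_cs^j_d+\frac\theta n\sum_{c+d=\alpha+\alpha'}\hat\nu^j_c\hat\nu^j_d\Bigg).
\end{equation}
In both sums $c\ne d$. In the first sum, $\alpha,\alpha',c,d$ are all distinct.

\begin{lemma}\label{lem:count}
W.h.p.\ the spectral radius of $N_1N_2$ is at most $2+2\theta^2+o(1)$.
\end{lemma}

\begin{proof}
Let $q=\lceil\log^2n\rceil$. By Markov's inequality it suffices to prove, for large $n$, that
\begin{equation}\label{frob}
\E\|(N_1N_2)^q\|_F^2=\E\tr\big[(N_1N_2)^q(N_2N_1)^q\big]\le2n^2(2+2\theta^2)^{2q}.
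\end{equation}

\emph{Step 1: matchings.} Call the $4q$ factors in the trace \emph{nodes}, and give $N_j$ the color $j$. Expand each node by \eqref{N}. A node has two \emph{path slots}, labeled $\alpha,\alpha'$, and two \emph{side slots}, labeled $c,d$. Its four labels sum to zero, and each slot carries a sign or a Gaussian variable. A \emph{junction} joins the two path slots of cyclically consecutive nodes that share a matrix index. Two junctions, the \emph{turns}, join nodes of the same color. All other junctions join different colors.

The expectation of a product of these variables is nonnegative. It is at most the number of perfect matchings of the slots in which matched slots carry the same variable. So the left side of \eqref{frob} is at most $\sum_\pi\mathrm{wt}(\pi)$, where $\mathrm{wt}(\pi)$ is the sum of the absolute coefficients of all terms consistent with the matching $\pi$. Fix $\pi$ with $\mathrm{wt}(\pi)>0$.

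A \emph{class} is a connected component of the slots under $\pi$ and the junctions. A class has even size, and all its slots have the same label. The two path slots of a node lie in different classes. A class of size two is either a pair of side slots, called a \emph{link}, or a turn. Call a class \emph{plain} if it has size four and contains no turn. A plain class contains a junction with two colors. It therefore has exactly two slots of each color, and these two are matched with each other. Let $X$ be the number of slots in classes that are neither links nor plain.

\emph{Step 2: summing over twins.} Two nodes are \emph{twins} if their side slots are matched with each other and their path slots are matched with each other. Summing over the side labels of a twin pair, for both sums in \eqref{N}, gives at most $\Gamma(\alpha+\alpha')$, where
\[
\Gamma(\zeta)=\sum_{c+d=\zeta}\Big(x_c^2x_d^2+\frac{\theta^2}{n^2}\Big),\qquad\sum_\zeta\Gamma(\zeta)=1+\theta^2,\qquad\Gamma\le\frac{2\mu^2}n .
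\]
Regard a twin pair as an edge between the two classes containing its path slots. Call a plain class \emph{interior} if all its slots belong to twins. An interior class meets exactly two such edges. The edges therefore form maximal \emph{chains} through interior classes. No chain is a cycle of interior classes: following the junctions from such a cycle would visit every node without meeting a turn.

Summing over the interior labels of a chain with $s$ edges gives an $s$-fold convolution of $\Gamma$. This is at most $(1+\theta^2)^s\,2\mu^2/n$. Let $K_0$ be the number of non-twin nodes, $K_1$ the number of chains, and $K=K_0+K_1$. The slots whose labels remain to be summed are the $4K_0$ slots of non-twin nodes and the $4K_1$ slots at the ends of chains. Suppose they form $V$ classes, of which $e_0$ are links. Apart from at most two classes containing turns, every class counted by $X$ has size at least six. Hence
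\[
V\le e_0+\frac{4K-2e_0-X}4+\frac X6+2=K+\frac{e_0}2-\frac X{12}+2 .
\]
Each non-twin node imposes one linear equation on the class labels. Let $\mathrm{rk}$ be the rank of this system over $\mathbb{F}_2$. It has $n^{V-\mathrm{rk}}$ solutions. For given labels, the two coefficients of a non-twin node in \eqref{N} have absolute sum at most $2\mu^2/n$. Thus
\begin{equation}\label{wt}
\mathrm{wt}(\pi)\le(1+\theta^2)^{2q}(2\mu^2)^K\,n^{2+e_0/2-X/12-\mathrm{rk}} .
\end{equation}

\emph{Step 3: the rank.} The $e_0$ links form a multigraph on the non-twin nodes. It has maximum degree at most two and no loops. On the link variables, a component with $s$ nodes has rank $s-1$. For a single node or a double edge, this equals half the number of its links. For any other path or cycle, it exceeds half the number of links by at least $s/6$. Let $K_2$ be the number of nodes in these other components.

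Summing the equations of a component eliminates the link variables. We call the result its \emph{residual equation}. Call a single node or a double edge \emph{good} if all its slots lie in links or plain classes, and let $K_3$ be the number of good components. Their residual equations are nontrivial, for the following reasons.
\begin{itemize}
\item The side slots of a single node are matched with path slots. So the node uses the first sum in \eqref{N}, and its four slots lie in four different classes.
\item The two nodes of a double edge have the same color. If the residual equation were trivial, their path slots would lie in the same two plain classes. These slots would be matched with each other, so the nodes would be twins.
\end{itemize}
Each of these equations involves at most four classes, and each class occurs in at most four of them. So at least $K_3/13$ of them have disjoint supports. They involve no link variables, and therefore
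\[
\mathrm{rk}\ge\frac{e_0}2+\frac{K_2}6+\frac{K_3}{13}.
\]
A single node or double edge that is not good has a slot counted by $X$. Hence $K_0\le K_2+2K_3+2X$. An end of a chain lies either in a class counted by $X$ or in a plain class with a slot of a non-twin node. Hence $2K_1\le X+4K_0$. It follows that the exponent of $n$ in \eqref{wt} is at most $2-cK$.

\emph{Step 4: counting.} Given $K$, specify the non-twin nodes and the $4K$ remaining slots with their matching. There are at most $(16q)^{5K}$ choices. These data determine the matching of all path slots. Indeed, the end of a chain identifies its first twin pair, whose other two path slots are then matched. If those lie in an interior class, their junction partners are matched and identify the next pair, and so on. Each of the at most $2q$ twin pairs has two possible matchings of its side slots. Therefore
\[
\sum_\pi\mathrm{wt}(\pi)\le n^2(2+2\theta^2)^{2q}\sum_{K\ge0}\big(2\mu^2(16q)^5n^{-c}\big)^K ,
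\]
which proves \eqref{frob}.
\end{proof}

From now on, $u$ and $\tau$ also denote the vectors $u(g^2)$ and $\tau(g)$. W.h.p.\ $|O|\le2pm$, and the empirical law of $g$ converges to that of $G$. So for small $p$, w.h.p.\ and for all outlier values,
\begin{equation}\label{scale}
|\varrho-1|+\max_{i\notin O}|\tilde u_i-u_i|\le Cp+o(1),\qquad0\le\tilde u\le5/2 .
\end{equation}
On the range of $A$, define the self-adjoint operator $\mathcal My=2\Pi(\tilde uy)$. Since $\mathcal MAh=AMh$, it is isometrically equivalent to $M$.

\begin{lemma}\label{lem:bulk}
Let $\delta>0$, and let $p$ be small enough in terms of $\delta$. Then w.h.p.\ there are $q^1,q^2\in\R^m$ with $\nr{q^j-\one_jug}2\le\delta$ such that
\[
\av{y,\mathcal My}\ge(1-\delta)\nr y2^2
\]
for all $y$ in the range of $A$ that are orthogonal to $q^1$ and $q^2$.
\end{lemma}

\begin{proof}
Take $\theta$ small and $p\le\Pr(|G|\ge1/\theta)$. We can couple $\nu$ with $O$, independently of the masks, so that $|\nu_i|\ge1/\theta$ on $O$. Put $\zeta_0=5/3+2\theta$, $\phi=(\phi_1,\phi_2)$ and $u^+=\frac53(\zeta_0+\phi)^{-1}$. W.h.p.\ $\av{\nu_j^2}\le2$ for both $j$, and then
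\[
\zeta_0+\phi\ge\tfrac23+g^2+\theta\nu^2 .
\]
So $u^+\le u$ everywhere, and $u^+\le2\theta$ on $O$. By \eqref{scale}, $\tilde u\ge u^+-2\theta$ everywhere if $p$ is small. Put $q^j=\one_ju^+g$. Since $|u^+-u|\,|g|\le C\theta(2+\nu^2)$, w.h.p.\ $\nr{q^j-\one_jug}2\le C\theta$.

Next, $\zeta_0I+Y_j\succ0$, and
\[
x_\star^\top(\zeta_0I+Y_j)^{-1}x_\star\le\Big\langle\frac{g_j^2}{2/3+g_j^2}\Big\rangle\le\sqrt{\tfrac38}\,\av{|g_j|}\to\sqrt{\tfrac3{4\pi}}<\tfrac12 .
\]
Thus w.h.p.\ $R_j:=\zeta_0I+Y_j-2x_\star x_\star^\top\succ0$. By \eqref{spike}, $\zeta_0I+N_j\succeq R_j$. For $\zeta\ge\zeta_0$ we have the identity
\[
\zeta(\zeta I+N_1)^{-1}+\zeta(\zeta I+N_2)^{-1}-I=(\zeta I+N_1)^{-1}(\zeta^2I-N_1N_2)(\zeta I+N_2)^{-1}.
\]
The right side is nonsingular by Lemma \ref{lem:count}, because $\zeta^2>25/9>2+2\theta^2$. The left side is symmetric, is continuous in $\zeta$, and tends to $I$ as $\zeta\to\infty$. So it is positive definite at $\zeta_0$, and $R_1^{-1}+R_2^{-1}\succeq I/\zeta_0$.

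If $y=Ah$ is orthogonal to $q^j$, then $h^\top(\zeta_0I+Y_j)^{-1}x_\star=0$. The Sherman--Morrison formula then gives $h^\top R_j^{-1}h=h^\top(\zeta_0I+Y_j)^{-1}h$. Consequently,
\[
\av{y,\mathcal My}\ge2\av{y,u^+y}-4\theta\|h\|_2^2=\tfrac53h^\top(R_1^{-1}+R_2^{-1})h-4\theta\|h\|_2^2\ge(1-C\theta)\|h\|_2^2 .\qedhere
\]
\end{proof}

Lemma \ref{lem:bulk} leaves room for two eigenvalues below $1-\delta$. We next construct an approximate eigenvector at $\lambda_\star$, and a test vector that keeps the other eigenvalue away from it.

\begin{lemma}\label{lem:spec}
Let $\delta>0$, and let $p$ be small enough in terms of $\delta$. Then there is a regular $w$ with variance $1/\gamma_0$ such that w.h.p.\ $\min_\pm\nr{z^0\mp(g+w)}2\le C\delta$.
\end{lemma}

\begin{proof}
We may assume that $\delta$ is small. Write $\approx$ for equality up to an error at most $C\delta$ w.h.p., measured in $L^2$ for vectors. Write $\kappa=\kappa_1(\omega)$.

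\emph{Two auxiliary iterations.} For each sign, define
\[
w_\pm^0=0,\qquad w_\pm^{l+1}=\pm J\big((\tau-1)g+\tau w_\pm^l\big).
\]
By Lemmas \ref{lem:scalar}(a) and \ref{lem:step}(b), these vectors are regular. Their variances satisfy
\[
\sigma_{l+1}^2=\E[(\tau(G)-1)^2G^2]+\sigma_l^2\,\E\tau(G)^2,
\]
so $\sigma_l^2\uparrow1/\gamma_0$. The differences $d^l=w_\pm^{l+1}-w_\pm^l$ satisfy $d^{l+1}=\pm J(\tau d^l)$. They are therefore regular with variance at most $C(18/25)^l$. Fix a large $l$, and put $z=g+w_+^l$ and $z'=g+w_-^l$. Since $Jg=g$,
\begin{equation}\label{fixed}
J(\tau z)\approx z,\qquad J(\tau z')\approx2g-z' .
\end{equation}

Let $\Sigma$ change the sign of the second block. Then $J\Sigma=-\Sigma J$ and $\Pi\Sigma g=0$. Put $y=2\Pi(\tau z)$ and $y'=2\Pi(\tau\Sigma z')$. Using \eqref{fixed}, $2\Pi=I+J$ and $\Pi J=\Pi$, we get
\[
y\approx(1+\tau)z,\qquad y\approx2\Pi z,\qquad y'\approx(1+\tau)\Sigma z'-2\Sigma g,\qquad y'\approx2\Pi\Sigma z' .
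\]
Both vectors have $L^2$ norm at most $C$, and $\av{y,g}\approx2$.

The empirical laws of $g,z,z'$ converge in Wasserstein distance to Gaussian laws of bounded variance. So these vectors have $L^2$ norm at most $\delta$ on $O$ when $p$ is small. With \eqref{scale}, this gives $\tilde uy\approx uy$ and $\tilde uy'\approx uy'$. Also $1/(1+\tau)=\kappa(u+\omega)$ is bounded. Hence, for $\bar y\in\{y,y'\}$,
\[
(\mathcal M-\lambda_\star)\bar y\approx\frac1\kappa\Big(2\Pi\frac{\bar y}{1+\tau}-\bar y\Big).
\]
Substituting the expressions above yields
\begin{equation}\label{approx}
(\mathcal M-\lambda_\star)y\approx0,\qquad(\mathcal M-\lambda_\star)y'\approx-4\Pi\big((u+\omega)\Sigma g\big)\approx-4\Pi(q^1-q^2).
\end{equation}
Since $\av{z',g}\to1$, we also get
\begin{equation}\label{pos}
\av{y',(\mathcal M-\lambda_\star)y'}\approx\frac4\kappa\Big(2\,\E\frac{G^2}{1+\tau(G)}-1\Big)=:c_\star .
\end{equation}
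We have $\E[(1+\tau(G))G^2]=2$, and $\tau$ is not constant. So the Cauchy--Schwarz inequality gives $c_\star>0$.

\emph{The gap.} Let $y_0$ lie in the range of $A$ and be orthogonal to $q^1,q^2$, and let $s\in\R$. By Lemma \ref{lem:bulk}, \eqref{approx} and \eqref{pos}, the quadratic form of $\mathcal M-\lambda_\star$ at $y_0+sy'$ is at least
\[
(1-\lambda_\star-\delta)\nr{y_0}2^2+(c_\star-C\delta)s^2-C\delta|s|\nr{y_0}2\ge c\big(\nr{y_0}2^2+s^2\big).
\]
In particular, the vectors $y_0+sy'$ form a space of dimension at least $n-1$. By the min--max principle, the second smallest eigenvalue of $M$ is at least $\lambda_\star+c$.

By \eqref{approx}, the smallest eigenvalue is within $C\delta$ of $\lambda_\star$, and its unit eigenvector $v$ satisfies $Av\approx\pm y/\nr y2$. Since $0\preceq M\preceq5I$ and the gap is an absolute constant, the power method finds $\pm v$ within $1/n$ w.h.p. Finally, $(\tilde u+\omega)y\approx z/\kappa$ and $\nr z2^2\approx1+1/\gamma_0$. Hence $z^0\approx\pm z$. Take $w=w_+^l/(\sigma_l\sqrt{\gamma_0})$.
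\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:init}]
By Lemma \ref{lem:scalar}(b), choose $T$ with $\gamma_T^{-1/2}\le\delta/4$. For any regular $w$ with variance $1/\gamma_0$, define
\[
\bar z^0=g+w,\qquad\bar z^{l+1}=Jf_{\gamma_l}(|g|,\bar z^l).
\]
By Lemmas \ref{lem:scalar}(c) and \ref{lem:step}(b), $\bar z^l-g$ is regular with variance $1/\gamma_l$. Thus $\nr{\bar z^T-g}2\le\delta/4+o(1)$ w.h.p.

Apply Lemma \ref{lem:step}(a) at each of the $T$ steps, with $g'$ equal to $\beta$ multiplied by the signs of $g$. This gives $\delta'>0$, depending on $\delta$ but not on $w$, such that w.h.p.
\[
\nr{z^0-\bar z^0}2\le\delta'\ \text{ and }\ \nr{\beta-|g|}2\le\delta'\quad\Longrightarrow\quad\nr{z^T-\bar z^T}2\le\delta/4 .
\]
For small $p$, Lemma \ref{lem:spec} provides $w$ for which the first condition holds, up to the sign of $z^0$. The sign does not matter, because $f_\gamma$ is odd in $z$. The difference $|\beta-|g||$ is at most $(|g|-R)_++|g|\,|1/\varrho-1|$ off $O$, and at most $R+|g|$ on $O$. So the second condition holds if we take $R$ large and then $p$ small. It follows that $\Delta(A^\top z^T/m)\le\delta/2+o(1)$, and \eqref{scale} completes the proof.
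\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Apply Theorem \ref{thm:init} with $\delta=\min\{\delta_1^2,1/2\}$, and let $p_\mu=\min\{p_1,p_2\}$. Theorem \ref{thm:local} then gives convergence under each option. A product with $A$ or $A^\top$ costs $O(n\log n)$ operations, and a projection onto $\X$ costs $O(n)$. Algorithm \ref{alg:init} uses $O(\log n+T)$ products. Option 3 uses $O(\lambda_s^{-2}\log(1/\epsilon))$ products and projections, and $\lambda_s^{-2}=c_1^{-2}\log^3n$. \qed

\subsection{Proof of Proposition \ref{prop}}
For (a) and (b) it suffices to bound the success probability for a random signal that is independent of the masks.

(a). Draw $x$ uniformly from $\{\pm n^{-1/2}\}^n$, fix $\alpha_0\ne0$, and put $x'_\alpha=s^1_\alpha s^1_{\alpha+\alpha_0}x_{\alpha+\alpha_0}$. Given the mask, $x\mapsto x'$ is an involution of the cube. It preserves the data, because $(HS_1x')_i=\chi_i(\alpha_0)(HS_1x)_i$. Moreover, $x'=\pm x$ has probability $2^{1-n/2}$. Outside this event, an estimator can be correct for at most one of $x,x'$.

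(b). Fix a subspace $U\subseteq\mathbb{F}_2^r$ of constant size at least $1/p$, and corrupt the positions $U^\perp$ in every block. On each coset of $U$, independently, all masks equal $+1$ with probability $2^{-\ell|U|}$. So such a coset exists w.h.p. Let $h$ be its indicator, normalized so that $\|h\|_2=1$. In every block, $|Ah|=|U|^{1/2}\one_{U^\perp}$. The data are therefore constant on lines parallel to $h$, and an estimator is correct at no more than two points of each line. For a signal with independent entries uniform on $[1,2]$, Fubini's theorem shows that the conditional success probability is zero.

(c). Let $|U|$ be the largest power of two not exceeding $(\log_2n)/(2\ell)$. A coset as in (b) still exists w.h.p. For $s>0$,
\[
F(x_\star+sh)-F(x_\star)\le2s|U|^{1/2}\av{|g|\one_{U^\perp}}+s^2 ,
\]
and $\E\av{|g|\one_{U^\perp}}\le1/|U|$. Let $s\to0$ and apply Markov's inequality. \qed

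\section{Conclusion}\label{sec:conc}
For fixed flat real signals, two random Hadamard masks are necessary and sufficient for exact phase retrieval. Two masks also tolerate a small constant fraction of randomly placed outliers with arbitrary values, and recovery takes nearly linear time. This supplies the local sharpness and the initial point that IPL needs for the structured measurements on which it is run.

Our bound on the outlier fraction is not explicit, and we do not claim that it reaches the values tested in \cite{ZMX}. The probability statements are asymptotic and come without a rate. It would be interesting to find the largest tolerable fraction for each number of masks, and to prove the analogue of Theorem \ref{thm:main} for complex signals with three Fourier patterns.

\end{document}
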